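# OPTIMAL RECORDING POLICIES FOR SEVERAL LOG-CONCAVE POPULATIONS UNDER MIXED RISK AVERSION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper concerns the following sequential decision process. At each of $N$ stages an experimenter names one of $m$ populations. He then sees one observation from every population, and the observation from the named population is recorded. His payoff is $w(R_N)$, where $R_N$ is the recorded total and $w$ is nondecreasing. The populations belong to an exponential family, and the prior treats them symmetrically. A *leader policy* always names a population whose past observations have the largest sum.

Brown [3] proved that leader policies are optimal when $m=2$, and expected the same for all $m$. For $m\ge3$ he obtained this only for linear $w$ and for 0–1 variables. With linear $w$ the process separates into one-stage selection problems of the kind treated in [1]. The later optimality theorems of Kotłowski [10] and of Hartline, Johnsen and Li [8] also use criteria that are linear in the recorded values. Nonlinear payoffs have been studied for Feldman's two-armed bandit [5], [7], where only the named population is observed. I know of no earlier optimality theorem for a strictly concave payoff with three or more normal or Poisson populations.

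Three results are proved here.

Theorem 1 covers any number of independent populations from a log-concave exponential family. Leader policies are exactly optimal whenever the first $N-1$ differences of $w$ alternate in sign, subject to integrability. For every horizon this includes exponential utility and, when the recorded values are nonnegative, every utility with completely monotone derivative. The latter are the *mixed risk averse* utilities of [4], among them the logarithm and the concave powers.

Theorem 2 shows that log-concavity cannot simply be omitted. With three independent four-valued populations, every leader policy can be suboptimal for exponential utility.

Theorem 3 lets the experimenter record a linear combination of independent normal observations with a common known variance. The coefficient vector is chosen from an orbit of a finite orthogonal group. We determine all cases in which leader policies are optimal for every horizon and every risk averse exponential utility. The orbits that occur are the orbits of minuscule weights. Thus one should follow the leaders when recording $k$ variables out of $m$, but not always when assigning the weights $2,1,0$ to three variables.

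Whether log-concavity suffices for *every* nondecreasing payoff is not settled here.

The proof of Theorem 1 starts from Brown's device of interchanging two successive choices. For $m\ge 3$ the interchange leaves a remainder, because a third population may take the lead between the two choices. The new step is a second interchange, which puts this remainder in a form to which the reflection argument of total positivity [9] applies. The sufficiency half of Theorem 3 combines reflection-group orderings [6] with an induction like the one used for the shortest queue rule [11].

**2. Description of the process and its recursion.** Observations take values in the real line or in the integers. Accordingly, $dx$ denotes Lebesgue or counting measure.

ASSUMPTION 1. Given $\theta=(\theta_1,\dots,\theta_m)$, the vectors $X^1,\dots,X^N$ are independent, each with density

$$C(\theta)\,e^{\theta\cdot x}\prod_{i=1}^m f(x_i).$$

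Each $\theta_i$ lies in the interval $\Theta$ on which $M(t)=\int e^{tx}f(x)\,dx$ is finite.

ASSUMPTION 2. The set on which $f>0$ is an interval of reals or of integers, and $\log f$ is concave there.

Examples are the normal family with known variance, the Poisson and binomial families, and the gamma and negative binomial families with known shape at least one. Assumption 2 is used only through the inequality

$$f(v_1-u_1)f(v_2-u_2)\ \ge\ f(v_1-u_2)f(v_2-u_1)\qquad(u_1\ge u_2,\ v_1\ge v_2).\tag{2.1}$$

This holds because the two arguments on the left lie between those on the right and have the same sum.

A policy chooses the index $I_n$ from $X^1,\dots,X^{n-1}$, possibly with randomization. Fix a nondecreasing real function $\varphi$ and put

$$S_n=\sum_{k\le n}X^k,\qquad R_n=\sum_{k\le n}\varphi(X^k_{I_k}).$$

The process of [3] has $\varphi(x)=x$. A *leader* of a vector $s$ is an index maximizing $s_i$. A leader policy takes $I_{n+1}$ to be a leader of $S_n$.

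A policy is *optimal at $\theta$* if it maximizes $E\,w(R_N)$ under the uniform prior on the permutations of $\theta$. Every symmetric prior is a mixture of such priors. A policy optimal at each $\theta$ is therefore Bayes for every symmetric prior under which the expectations exist.

ASSUMPTION 3. $E\,|w(r+\varphi(Y_1)+\dots+\varphi(Y_n))|<\infty$ for all real $r$ and all $n\le N$, whenever the $Y_k$ are independent and each is drawn from one of the $m$ populations.

Write $\Delta_hw(r)=w(r+h)-w(r)$. Let $W_n$ be the class of real functions on the line such that

$$(-1)^{j-1}\Delta_{h_1}\cdots\Delta_{h_j}w\ge0\qquad(1\le j\le n;\ h_1,\dots,h_j\ge0).\tag{2.2}$$

Let $W_n^*$ be the class defined in the same way without the factor $(-1)^{j-1}$. For $\lambda>0$, the function $-e^{-\lambda r}$ belongs to every $W_n$, and $e^{\lambda r}$ belongs to every $W_n^*$.

Put

$$L(s)=\frac1{m!}\sum_\sigma e^{(\sigma\theta)\cdot s},$$

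the sum being over all permutations. The expected payoff of a policy is $C(\theta)^N$ times the integral of $w(R_N)L(S_N)$ against $\prod_{k,i}f(x^k_i)\,dx^k_i$. Apart from integrability, Theorem 1 uses only that $L$ is positive, symmetric and convex.

For a function $g(r,s)$, with $e_i$ the $i$th coordinate vector, define

$$P_ig(r,s)=\int g(r,s+xe_i)f(x)\,dx,\qquad Q_ig(r,s)=\int g(r+\varphi(x),s+xe_i)f(x)\,dx.$$

Thus $P_i$ adds an unrecorded observation from population $i$, and $Q_i$ adds a recorded one. All these operators commute. Set

$$A_i=Q_i\prod_{l\ne i}P_l,\qquad B_{ij}=Q_iP_j-P_iQ_j,$$

so that

$$A_i-A_j=\Big(\prod_{l\ne i,j}P_l\Big)B_{ij}.\tag{2.3}$$

Suppose $g$ is symmetric in $s$. Define $Tg(r,s)=A_ig(r,s)$, where $i$ is a leader of $s$. This does not depend on the choice of leader, and $Tg$ is again symmetric. Let

$$g_n[w]=T^n\big(w(r)L(s)\big).$$

Up to a positive factor that does not depend on the policy, $g_n[w](r,s)$ is the value of any leader policy from the state $(r,s)$ with $n$ stages remaining. Since $T$ is linear and commutes with translations of $r$,

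$$g_n[w](r+h,s)-g_n[w](r,s)=g_n[\Delta_hw](r,s).\tag{2.4}$$

Every integral in §3 converges absolutely. Indeed, it is dominated by a finite sum of products of $P$'s and at most $N$ $Q$'s applied to $r$-translates of $|w|L$. These are finite by Assumptions 1 and 3.

Call a symmetric function $g$ *ordered* if $B_{ij}g(r,s)\ge0$ whenever $s_i\ge s_j$. Operators with indices other than $i$ and $j$ do not move $s_i$ or $s_j$. So by (2.3), an ordered function satisfies $Tg=\max_iA_ig$.

At the first stage $s=0$, and all choices are equivalent. Backward induction therefore shows that *every leader policy is optimal at $\theta$ if $g_0[w],\dots,g_{N-2}[w]$ are ordered.*

**3. The optimality theorem and its proof.**

THEOREM 1. *Let $m\ge2$ and $N\ge2$, and let Assumptions 1 and 3 hold. Every leader policy is optimal at $\theta$ in each of the following cases:*

(a) *Assumption 2 holds and $w\in W_{N-1}$;*

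(b) *$w\in W^*_{N-1}$.*

Part (b) follows from convexity. The substance of the theorem is part (a), which rests on the following lemma.

LEMMA. *Let Assumption 2 hold. Suppose that $g$ is ordered, and that $B_{ij}g(r,s)$ is nonincreasing in $r$ whenever $s_i\ge s_j$. Then $Tg$ is ordered.*

*Proof.* By symmetry it suffices to treat $B_{12}Tg$. The operator $B_{12}$ does not move $s_3,\dots,s_m$. We fix these coordinates, label them so that $c=s_3$ is the largest, and display only the first two coordinates of $s$.

Let $\tau$ exchange the first two coordinates. Fix $r$ and $u=(u_1,u_2)$ with $u_1\ge u_2$, and write

$$[\Phi]=\Phi(r,u)-\Phi(r,\tau u).$$

Because $Tg$ is symmetric,

$$B_{12}Tg(r,u)=[Q_1P_2Tg].\tag{3.1}$$

Let $\bar g=P_4\cdots P_m\,g$. At a point $v=(v_1,v_2)$, decompose $Tg$ as

$$Tg=A_2g+\mathbf 1_{\{v_2<c\}}P_1B_{32}\bar g+V,\tag{3.2}$$

this equation being the definition of $V$. When $m=2$, take $c=-\infty$ and omit the middle term.

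By (2.3), the first two terms add up to $A_jg$, where $j$ is a leader among $2,\dots,m$. Hence $V=0$ unless $v_1>\max(v_2,c)$, and in that case $V=(A_1-A_j)g$. The hypotheses and (2.3) now give

$$V\ge0,\qquad V\text{ is nonincreasing in }r,\qquad V=0\text{ unless }v_1>v_2.\tag{3.3}$$

We show that each term of (3.2) contributes a nonnegative amount to (3.1).

*First term.* The function $Q_1P_2A_2g=Q_1Q_2P_1P_2P_3\cdots P_m\,g$ is unchanged by $\tau$, so it contributes zero. This is Brown's interchange.

*Second term.* The indicator does not involve $r$ or $v_1$, so it commutes with both $P_1$ and $Q_1$. We may therefore exchange the roles of the recorded and unrecorded observations from population 1:

$$Q_1P_2\big(\mathbf 1_{\{v_2<c\}}P_1B_{32}\bar g\big)=P_1P_2J,\qquad J=\mathbf 1_{\{v_2<c\}}Q_1B_{32}\bar g.$$

The outer operator $P_1P_2$ treats the two populations alike. Pairing $v$ with $\tau v$ gives

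$$[P_1P_2J]=\int_{v_1>v_2}K(v)\,\{J(r,v)-J(r,\tau v)\}\,dv,\tag{3.4}$$

where

$$K(v)=f(v_1-u_1)f(v_2-u_2)-f(v_1-u_2)f(v_2-u_1).$$

On the region of integration $K\ge0$, by (2.1). By symmetry,

$$J(r,\tau v)=\mathbf 1_{\{v_1<c\}}\,Q_2B_{31}\bar g(r,v).$$

If $v_1\ge c$, the expression in braces in (3.4) is $J(r,v)$, which is nonnegative because $g$ is ordered. If $v_2<v_1<c$, we use the identity

$$Q_1B_{32}-Q_2B_{31}=Q_1Q_3P_2-Q_2Q_3P_1=Q_3B_{12}.$$

The expression in braces is then $Q_3B_{12}\bar g(r,v)$, which is again nonnegative. So (3.4) is nonnegative.

*Third term.* Since $V$ vanishes unless $v_1>v_2$,

$$\begin{aligned}[Q_1P_2V]=\int_{v_1>v_2}\big\{&f(v_1-u_1)f(v_2-u_2)\,V(r+\varphi(v_1-u_1),v)\\&-f(v_1-u_2)f(v_2-u_1)\,V(r+\varphi(v_1-u_2),v)\big\}\,dv.\end{aligned}$$

We have $\varphi(v_1-u_1)\le\varphi(v_1-u_2)$. The integrand is therefore nonnegative by (2.1) and (3.3). This proves the lemma.

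*Proof of Theorem 1.* We begin with a criterion. Let $g$ be symmetric, and write $x=(x_1,x_2,0,\dots,0)$. Pairing $x$ with $\tau x$ gives

$$B_{12}g(r,s)=\int_{x_1>x_2}\{U_x(s+x)-U_x(s+\tau x)\}f(x_1)f(x_2)\,dx_1dx_2,$$

where $U_x=g(r+\varphi(x_1),\cdot)-g(r+\varphi(x_2),\cdot)$.

If $s_1\ge s_2$ and $x_1>x_2$, the point $s+\tau x$ lies on the segment from $s+x$ to $\tau(s+x)$. The integrand is thus nonnegative whenever the symmetric function $U_x$ is convex on $\mathbb R^m$. In view of (2.4),

$$g_n[w]\text{ is ordered if }g_n[\Delta_hw](r,\cdot)\text{ is convex for all }r\text{ and all }h\ge0.\tag{3.5}$$

In particular $g_0[w]$ is ordered for every nondecreasing $w$.

(a) We show by induction, for $n\le N-2$, that $g_n[w]$ is ordered for every $w\in W_{n+1}$ satisfying Assumption 3. The case $n=0$ has just been proved.

Let $n\ge1$ and $w\in W_{n+1}$. For $h\ge0$, both $w$ and $-\Delta_hw$ belong to $W_n$ and satisfy Assumption 3. Hence $g_{n-1}[w]$ and $g_{n-1}[-\Delta_hw]$ are ordered. By (2.4), the second fact says that $B_{ij}g_{n-1}[w]$ is nonincreasing in $r$ when $s_i\ge s_j$. The lemma shows that $g_n[w]$ is ordered.

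(b) We use the same induction with $W^*_{n+1}$, letting $s$ range over $\mathbb R^m$. If $n\ge1$ and $w\in W^*_{n+1}$, then $\Delta_hw$ is nonnegative and belongs to $W^*_n$. So $g_0[\Delta_hw]$ is convex in $s$, and the induction hypothesis gives

$$g_{k+1}[\Delta_hw]=\max_iA_ig_k[\Delta_hw]\qquad(k<n).$$

The operators $A_i$ and the maximum preserve convexity in $s$, so (3.5) applies.

In both cases $g_0[w],\dots,g_{N-2}[w]$ are ordered, and the theorem follows.

**4. Consequences of the theorem.** Assumptions 1 and 2 are in force throughout this section. The first corollary removes the prior. A policy is *invariant* if relabeling the populations relabels its choices in the same way, in distribution.

COROLLARY 1. *Under the hypotheses of Theorem 1, the leader policy with uniformly random tie-breaking maximizes $E_\theta w(R_N)$ among invariant policies. It also maximizes $\min_\sigma E_{\sigma\theta}w(R_N)$ among all policies.*

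*Proof.* For an invariant policy, $E_{\sigma\theta}w(R_N)$ does not depend on $\sigma$. For any policy, the minimum over $\sigma$ is at most the average.

COROLLARY 2. *Let $\varphi\ge0$. Let $w$ be continuous on $[0,\infty)$, with a completely monotone derivative on $(0,\infty)$. Then leader policies are optimal for all $m$, $N$ and $\theta$.*

*Proof.* By Bernstein's theorem there are $b\ge0$ and a positive measure $\nu$ on $(0,\infty)$ such that

$$w(r)=w(0)+br+\int(1-e^{-\lambda r})\,\nu(d\lambda).$$

Theorem 1 applies to each $1-e^{-\lambda r}$, Assumption 3 being automatic. The payoff $r$ is the increasing limit of $(1-e^{-\lambda r})/\lambda$ as $\lambda\downarrow0$. All terms are nonnegative, so the inequalities may be integrated.

The next corollary gives optimality in distribution. Its second part is an analogue of the first passage result in [3], with a random level.

COROLLARY 3. *Under any symmetric prior:*

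(a) *Leader policies stochastically maximize both the largest and the smallest of the recorded observations $X^n_{I_n}$, $n\le N$.*

(b) *Let $\varphi\ge0$. Let $Z$ be an unobserved level, independent of the process, whose law is a mixture of exponential laws. Then leader policies stochastically minimize the first $n$ for which $R_n>Z$.*

*Proof.* For (a), take $\varphi=\mathbf 1_{(t,\infty)}$ and let $\lambda\to\infty$. Then $Ee^{-\lambda R_N}$ tends to the probability that no recorded observation exceeds $t$. Likewise $Ee^{\lambda(R_N-N)}$ tends to the probability that all of them do. Apply the two parts of Theorem 1.

For (b), the probability of no passage by stage $N$ is a mixture of the quantities $Ee^{-\lambda R_N}$.

COROLLARY 4. *Let $\varphi(x)=x$ and $\lambda>0$, and suppose $\theta_i\pm\lambda\in\Theta$ for all $i$. Under the uniform prior on the permutations of $\theta$, leader policies minimize the exponential moment of the regret,*

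$$E\exp\big\{\lambda\big(\max_iS_{N,i}-R_N\big)\big\}.$$

*Proof.* Take $w(r)=-e^{-\lambda r}$ and replace $L(s)$ by $L(s)\exp(\lambda\max_is_i)$. This function is symmetric and log-convex, hence convex. It is bounded by $L(s)\sum_ie^{\lambda s_i}$, so all the integrals remain finite. The proof of Theorem 1(a) applies unchanged.

**5. An example without log-concavity.**

THEOREM 2. *Let $m=3$, $\varphi(x)=x$ and $\theta=(\kappa,0,0)$. Let $f$ vanish on the integers except for*

$$f(0)=\epsilon^6,\qquad f(4)=1,\qquad f(20)=\epsilon,\qquad f(69)=\epsilon^3.$$

*There are positive $\kappa,\epsilon,\lambda$ and a horizon $N$ for which no leader policy is optimal at $\theta$ for $w(r)=-e^{-\lambda r}$.*

*Proof.* Since 4 and 69 are coprime, there is a stage at which the sum vector has positive probability of equaling $s=(1,0,-14)$ plus a multiple of $(1,1,1)$. Choose $N$ so that 19 stages then remain. The added multiple only scales $L$. We show that it is strictly better to record population 2 at this point, and follow the leader afterward, than to record population 1.

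Factor out $-e^{-\lambda r}$ and let $\lambda\to\infty$. Then $Q_i$ tends to $f(0)$ times the identity. Put $F_0(u)=\sum_ie^{\kappa u_i}$ and $F_{n+1}(u)=P_jP_lF_n(u)$, where $j,l$ are the indices other than a leader of $u$. It is enough to find $\kappa$ and $\epsilon$ for which

$$\delta=P_3(P_1-P_2)F_{18}(s)<0.$$

*A sum over paths.* Let $t$ be a leader of $u$, and let $i,j$ be the other indices. Since observations are nonnegative, $P_tF_{n+1}(u)=P_iP_jP_tF_n(u)$. Also

$$F_{n+1}(u+xe_i)=\begin{cases}P_jP_iF_n(u+xe_i),&u_i+x\le u_t,\\ P_jP_tF_n(u+xe_i),&u_i+x>u_t.\end{cases}$$

Consequently $P_iF_n(u)$ can be computed by putting a mark on coordinate $i$ and running $n$ steps of the following motion. The leader rests, and the other two coordinates jump, with weights given by $f$. A mark carried strictly above the resting coordinate is transferred to it. In a tie the old leader keeps the lead. If the motion ends at $v$, with the mark at height $Y$, the terminal value is

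$$M(0)F_0(v)+(M(\kappa)-M(0))e^{\kappa Y}.$$

Run marks 1 and 2 together. Once they have equal heights their contributions cancel, by symmetry. Call a path *live* if this never happens.

Subtract 4 from all coordinates at each step. The leader then falls by 4, while each other coordinate receives a *bonus* of $0$, $16$, $65$ or $-4$, with respective weights $1,\epsilon,\epsilon^3,\epsilon^6$. After the initial operator $P_3$, the starting point is $(1,0,-10+b_0)$, where $b_0$ is such a bonus. Thus $\delta$ is a positive multiple of

$$\sum_{\text{live paths}}(\text{weight})\,\big(e^{\kappa Y_1}-e^{\kappa Y_2}\big),\tag{5.1}$$

where $Y_1,Y_2$ are the heights of the marks after 18 steps.

*The leading order in $\epsilon$.* We neglect terms that are $O(\epsilon^6)$, so all bonuses are nonnegative. If $b_0=0$, the marks meet at the first step. Otherwise coordinate 3 starts in the lead.

By induction, on a live path the marks then always occupy the two nonleaders, and the new minimum is never the coordinate that has just fallen. Hence the minimum never decreases and is at least 0. Note also that the median cannot increase in a step with no positive bonus.

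The final coordinates add up to the total bonus minus 81, and this sum must be positive. Among paths of order $\epsilon^5$ or larger, this forces the positive bonuses to be $65,16,16$ in some order. The weight is then $\epsilon^5$ and the final sum is 16.

So (5.1) equals $\epsilon^5p(e^\kappa)+O(\epsilon^6)$ for a polynomial $p$. We shall show that the leading term of $p(z)$ is $-12z^6$. The final minimum is at most 5, so only paths with final median at least 6 need to be counted.

*Case $b_0=65$.* The coordinates keep the residues $1,0,3$ modulo 4. The only possible endpoints with median at least 6 are $(9,0,7)$ and $(1,8,7)$.

On such a path no leader falls below 3. For otherwise coordinate 1, having already used a bonus, falls from 5 to 1, while coordinate 2 stays at 0 and coordinate 3 begins the step at 3. If coordinate 3 receives the last bonus in that step, the median never again exceeds 1. If it does not, the path either ends with median 1 or ceases to be live at the next step.

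It follows that the coordinate ending at 0 or 1 never moves and keeps its own mark. Now exchange the bonuses of coordinates 1 and 2. The height of the moving one changes by one unit, and its comparisons with coordinate 3 are unaffected. This is a bijection between the live paths with the two endpoints, and it changes which mark is at the median. These contributions to $z^7$ cancel.

*Case $b_0=16$.* The start is $(1,0,6)$, and coordinate 3 falls to 2 in the first step. For the path to stay live, exactly one coordinate $i\in\{1,2\}$ must receive a positive bonus $b$ in that step. Mark $i$ moves to coordinate 3.

Coordinate $i$ then descends in steps of 4. The last bonus must go to another coordinate during this descent. For the final median to be at least 6, coordinate $i$ must be at height at least 6 after the step containing that bonus.

Thereafter 4 is repeatedly subtracted from the larger of the two upper coordinates. They finish within 4 of each other, so they are determined by their sum and their residues. The possibilities are as follows.

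| $i$ | $b$ | last bonus to | number of paths | final heights | mark at median |
|---|---|---|---|---|---|
| 1 | 65 | 3 | 15 | 0, 6, 10 | 1 |
| 2 | 65 | 3 | 14 | 1, 6, 9 | 2 |
| 1 | 16 | 3 | 2 | 0, 7, 9 | 1 |
| 2 | 16 | 3 | 2 | 1, 7, 8 | 2 |
| 1 | 65 | 2 | 15 | 2, 6, 8 | 2 |
| 2 | 65 | 1 | 14 | 2, 5, 9 | 1 |
| 1 | 16 | 2 | 2 | 2, 5, 9 | 2 |
| 2 | 16 | 1 | 2 | 2, 6, 8 | 1 |

No power above $z^7$ occurs. The coefficient of $z^7$ is $0$, and that of $z^6$ is $15-14-15+2=-12$.

Choose $\kappa$ so large that $p(e^\kappa)<0$. Then choose $\epsilon$ so small that $\delta<0$, and finally choose $\lambda$ large. The theorem follows.

**6. Other recording vectors in the normal case.** Now let the $X^n$ be normal in $\mathbb R^m$, with mean $\theta$ and identity covariance. Let $\Gamma$ be a finite group of orthogonal transformations, and let $\mathcal A$ be an orbit of $\Gamma$ with at least two points.

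At stage $n$ the experimenter chooses $\xi^n\in\mathcal A$, observes $X^n$, and records $\xi^n\cdot X^n$. A leader of $s$ is now a point $a\in\mathcal A$ maximizing $a\cdot s$. Optimality at $\theta$ refers to the uniform prior on $\Gamma\theta$.

All points of $\mathcal A$ have the same length, so all are vertices of its convex hull. If $[a,b]$ is an edge of the hull, call $\alpha=a-b$ an *edge vector*. Then $\alpha\cdot a=-\alpha\cdot b=|\alpha|^2/2$. Let $\sigma_\alpha$ be the reflection in $\alpha^\perp$.

THEOREM 3. *The following statements are equivalent.*

(i) *For all $N$, $\theta$ and $\lambda>0$, every leader policy is optimal at $\theta$ for $w(r)=-e^{-\lambda r}$.*

(ii) *Statement* (i) *holds for $N=3$.*

(iii) *For each edge vector $\alpha$, the reflection $\sigma_\alpha$ belongs to $\Gamma$, and $a-\sigma_\alpha a\in\{0,\alpha,-\alpha\}$ for all $a\in\mathcal A$.*

*Proof.* Let $\phi$ be the standard normal density, and let $H$ be convolution with $\phi$. Put

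$$L_\theta(s)=|\Gamma|^{-1}\sum_{\gamma\in\Gamma} e^{\theta\cdot\gamma s}.$$

We have $e^{-\lambda a\cdot x}\phi(x)=e^{\lambda^2|a|^2/2}\phi(x+\lambda a)$, and $|a|$ is constant on $\mathcal A$. Apart from positive factors, the recursion for minimizing $Ee^{-\lambda R_N}$ is therefore

$$F_0=L_\theta,\qquad F_{n+1}(s)=\min_{a\in\mathcal A}(HF_n)(s-\lambda a).\tag{6.1}$$

*Proof that* (iii) *implies* (i). Let $\mathcal C$ be the class of continuous $\Gamma$-invariant functions $F$, of at most exponential growth, such that for every edge vector $\alpha$,

$$d(u):=F(u+\tfrac12\lambda\alpha)-F(u-\tfrac12\lambda\alpha)\ge0\quad\text{whenever }\alpha\cdot u\ge0.\tag{6.2}$$

The function $L_\theta$ is convex and $\sigma_\alpha$-invariant, so it belongs to $\mathcal C$.

The operator $H$ preserves $\mathcal C$. Indeed $d(\sigma_\alpha v)=-d(v)$, so for $\alpha\cdot u\ge0$,

$$Hd(u)=\int_{\alpha\cdot v>0}\{\phi(v-u)-\phi(\sigma_\alpha v-u)\}\,d(v)\,dv\ge0.$$

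Next let $F\in\mathcal C$, and let $[a,b]$ be an edge with $a\cdot s\ge b\cdot s$. Taking $u=s-\lambda(a+b)/2$ in (6.2) gives $F(s-\lambda a)\le F(s-\lambda b)$. Every vertex is joined to any given leader by a path of edges along which the scalar product with $s$ does not decrease. Hence every leader attains

$$F^*(s)=\min_aF(s-\lambda a).$$

It remains to show that $F^*\in\mathcal C$. Let $\alpha\cdot u\ge0$, put $s^\pm=u\pm\lambda\alpha/2$, and let $a$ be a leader of $s^+$. We have $\alpha\cdot s^+>0$ and $(a-\sigma_\alpha a)\cdot s^+\ge0$. So $a-\sigma_\alpha a$ is either $0$ or $\alpha$.

In the first case $\alpha\cdot a=0$, and (6.2) gives

$$F^*(s^+)=F(s^+-\lambda a)\ge F(s^--\lambda a)\ge F^*(s^-).$$

In the second case $s^+-\lambda a=s^--\lambda\sigma_\alpha a$, and again $F^*(s^+)\ge F^*(s^-)$.

Thus every $HF_n$ lies in $\mathcal C$, and (i) follows. Statement (i) includes (ii).

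*Proof that* (ii) *implies* (iii). The vectors $S_1$ and $S_2$ have everywhere positive densities. So for $n=0,1$, the leader attains the minimum in (6.1) for almost every $s$. By continuity, every leader does so for every $s$.

Replace $\theta$ by $\theta/\lambda$ and $s$ by $\lambda s$, and let $\lambda\to\infty$. By dominated convergence the normal perturbations disappear. We conclude that if $b$ is a leader of $s$ and $b'$ is a leader of $s-b$, then for all $\theta$ and all $a,a'\in\mathcal A$,

$$L_\theta(s-b)\le L_\theta(s-a),\qquad L_\theta(s-b-b')\le L_\theta(s-a-a').\tag{6.3}$$

Let $[a,b]$ be an edge and $\alpha=a-b$. Both ends are leaders for all $s$ in a nonempty relatively open subset of $\alpha^\perp$. For such $s$, (6.3) gives $L_\theta(s-a)=L_\theta(s-b)$ identically in $\theta$. Exponentials are linearly independent, so $\gamma(s-a)=s-b$ for some $\gamma\in\Gamma$.

For each $\gamma$, the solutions $s$ of this equation form an affine set. Since $\Gamma$ is finite, a single $\gamma$ works on all of $\alpha^\perp$. Taking $s=0$ gives $\gamma a=b$, and then $\gamma$ fixes $\alpha^\perp$ pointwise. Therefore $\sigma_\alpha=\gamma\in\Gamma$.

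Now take any $a,a'\in\mathcal A$ and put $s=a+a'$ in (6.3). We get $L_\theta(s-b-b')\le1$ for all $\theta$, which forces $b+b'=s$. Hence $2b\cdot s=|s|^2=2a\cdot s$, and so

$$a\text{ is a leader of }a+a'\quad\text{for all }a,a'\in\mathcal A.\tag{6.4}$$

Applying (6.4) at both ends of an edge gives

$$|\alpha\cdot a'|\le|\alpha|^2/2\quad\text{for every edge vector }\alpha\text{ and every }a'\in\mathcal A.\tag{6.5}$$

Finally, let $c\in\mathcal A$ and $c'=\sigma_\alpha c$, and write $c-c'=t\alpha$. By (6.5), $|t|\le1$. Suppose $t\ne0$. By (6.4), the distinct points $c$ and $c'$ both lie in the face spanned by the leaders of $c+c'$. Choose an edge $[c,c'']$ of this face, and put $\beta=c-c''$.

Then $\beta\cdot(c+c')=0$ and $\beta\cdot c=|\beta|^2/2$, so $t\,\beta\cdot\alpha=|\beta|^2$. But $\alpha$ is a difference of two points of $\mathcal A$, so (6.5) applied to $\beta$ gives $|\beta\cdot\alpha|\le|\beta|^2$. Hence $|t|=1$, and the theorem is proved.

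Condition (iii) can be made explicit. Under (iii) the edge vectors form a reduced crystallographic root system. Its Weyl group is transitive on $\mathcal A$, because the graph of the hull is connected. Moreover $2a\cdot\alpha/|\alpha|^2\in\{0,\pm1\}$ for all roots $\alpha$, which is the definition of a minuscule weight.

The classification of these weights [2, Ch. VIII, §7.3] now applies. After removing the common component orthogonal to all edges, $\mathcal A$ is an orthogonal product of centered, rescaled copies of the following sets:

- the vectors with $k$ ones and $n-k$ zeros;
- the vectors $\pm e_1,\dots,\pm e_n$;
- the vectors $(\pm1,\dots,\pm1)$, either all of them or those with an even number of minus signs;
- the 27 weights of a minuscule representation of $E_6$, or the 56 weights of that of $E_7$.

Conversely, each such product satisfies (iii) when $\Gamma$ is its Weyl group, since adjacent vertices of a Weyl orbit are exchanged by a root reflection.

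The first family is the problem of recording $k$ variables out of $n$. The second is that of recording one variable with a sign of one's choice. The permutations of $(2,1,0)$ violate (iii), as is seen from $\alpha=e_1-e_2$ and $a=(2,0,1)$.

The same recursion solves a related problem, in which the loss is measured by the means and the optimal policy penalizes past choices.

COROLLARY 5. *Assume* (iii), *and let $\lambda>0$. Under the uniform prior on $\Gamma\theta$, the quantity*

$$E\exp\Big\{\lambda\sum_{n=1}^N\big(\max_{a\in\mathcal A}a\cdot\theta-\xi^n\cdot\theta\big)\Big\}$$

*is minimized by taking $\xi^{n+1}$ to be a leader of $S_n-\lambda(\xi^1+\dots+\xi^n)$.*

*Proof.* The maximum over $a$ is constant on $\Gamma\theta$. The quantity is therefore a positive constant times the expectation of $L_\theta(S_N-\lambda\sum_n\xi^n)$ for observations with mean zero. With $S_n-\lambda\sum_{k\le n}\xi^k$ as the state, the recursion for this problem is (6.1), in which every leader attains the minimum.
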